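# Limits of Global Inference for High-Dimensional Vector Autoregression with Measurement Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary Gaussian vector autoregression of dimension $p$ is observed with measurement error at $T\ge\log p$ time points. Both error terms are isotropic, with unknown variances bounded away from zero and infinity, and the transition matrix $A$ has spectral norm at most $\rho<1$. We ask how large $\|A-A_0\|_{\max}$ must be before the hypothesis $A=A_0$ can be rejected reliably, without assuming sparsity. We give an explicit rate and a test that attains it for every $A_0$. The rate is optimal whenever $\|A_0\|$ stays away from $\rho$ and the singular values of $A_0$ satisfy a weak condition. For a null network with $m\ge1$ edges of constant strength, it equals $\sqrt{\log p/T}+\min\{1,\sqrt{p/m}/T\}$. The second term disappears if the measurement error variance is known. For $A_0=0$ and $\log p=o(T)$, we lower the detection constant $2\sqrt2$ of Lyu, Kang and Li to $\sqrt{2(1+\rho^2)}$. This constant is exact when rows may have $s\gg T\log p$ nonzero entries, whereas the exact constant is $\sqrt2$ when $s\log(ep/s)\ll T$.

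## 1 Introduction

This article concerns the limits of testing in the model
$$y_t=x_t+\epsilon_t,\qquad x_{t+1}=Ax_t+\eta_t. \tag{1}$$
Only $y_1,\dots,y_T\in\mathbb R^p$ are observed. The latent series is stationary, and the errors $\eta_t\sim N(0,\sigma I)$ and $\epsilon_t\sim N(0,\tau I)$ are all independent. Note that $\sigma$ and $\tau$ denote variances. For fixed $\rho\in(0,1)$ and $\Lambda>1$, the unknown parameter $\theta=(A,\sigma,\tau)$ ranges over
$$\mathcal P=\{\theta:\ \|A\|\le\rho,\ \ \sigma,\tau\in[1/\Lambda,\Lambda]\}.$$
Given a matrix $A_0$, we consider the global hypotheses
$$H_0:A=A_0\quad\text{versus}\quad H_1:\|A-A_0\|_{\max}\ge\delta. \tag{2}$$
The minimax risk $R(A_0,\delta)$ is the infimum, over all tests, of the largest type I error plus the largest type II error in $\mathcal P$.

Motivated by brain connectivity, Lyu, Kang and Li (2020) tested this null by a maximum of bias-corrected residual autocovariances. By their Theorem 4, the power tends to one once a standardized entry of $A-A_0$ reaches $2\sqrt2\sqrt{\log(p^2)/T}$. They require $\log p=o(T^{1/7})$, accurate estimation of a sparse $A$, and estimation of both variances with error $o_p\{(T\log p)^{-1/2}\}$. They give no lower bound. We determine how far the constant can be reduced, and when the rate survives without these requirements.

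Several lines of work are related. Zheng and Raskutti (2019) and Krampe et al. (2018) test sparse autoregressions observed without error. Dalle and De Castro (2021) give minimax bounds under measurement error, but for sparse estimation. Maximum-type tests are rate optimal for covariance matrices (Cai et al., 2013), and the constant $\sqrt2$ is classical for one nonzero Gaussian mean (see Donoho and Jin, 2004). Those results concern coordinates that can be estimated one at a time, which is not the case for a dense $A$. Testing rates that depend on the null have been developed for distributions (Valiant and Valiant, 2017; Balakrishnan and Wasserman, 2019). Finally, it is well known that $\sigma$ and $\tau$ are weakly identified near $A=0$; see Gibaud and Barraquand (2026), and Andrews and Cheng (2012) for the general phenomenon. This accounts for the part of our rate that is present in fixed dimension. We know of no earlier optimal rate or constant for (2).

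Our analysis has three steps.

In the first step, we show that a small rotation of $A_0$ in an unknown direction imitates measurement error. This needs two total variation bounds for randomly rotated Gaussian samples. One uses infinitesimal rotations, in the spirit of Chatterjee and Meckes (2008). The other adapts second moment arguments for dense regression and spiked covariances (Ingster et al., 2010; Perry et al., 2018).

In the second step, we construct test statistics that never estimate $A$. They start from the residual autocovariance used by Lyu et al. (2020). We add weighted linear and quadratic statistics that determine $\tau$ as accurately as the null allows.

In the third step, we combine these tools into matching bounds, and find the exact constant at $A_0=0$ in two sparsity regimes. The lower bound for the constant borrows the idea that two undetectable vectors can bias one coefficient through their inner product (Cai and Guo, 2017; Bradic et al., 2022).

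We write $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_{(j)}$ and $\|\cdot\|_{\max}$ for the spectral, Frobenius, Schatten-$j$ and entrywise maximum norms, and TV for total variation distance. Let $\Omega(A)=\sum_{k\ge0}A^k(A^\top)^k$ and $\Sigma=\sigma\Omega(A)$. The law of the sample is $P_\theta$, and its autocovariances are
$$\Gamma_k=\operatorname{Cov}(y_{t+k},y_t)=A^k\Sigma+\tau1_{\{k=0\}}I,\qquad k\ge0.$$
We assume $p\ge2$ and $\log p\le T$ throughout, and put
$$\ell=\sqrt{\log p/T},\qquad B=A_0A_0^\top,\qquad \mu=\|A_0\|_{\max}+\|B\|_{\max},\qquad \nu=\|B\|_F=\|A_0\|_{(4)}^2 .$$
Positive constants $c,C$ may change between lines. They depend only on quantities declared fixed, and never on $p$, $T$ or $A_0$.

Sections 2, 3 and 4 carry out the three steps. Section 5 gives an example, and Section 6 lists what remains open. The proofs are in the Appendix.

## 2 Indistinguishable Alternatives

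### 2.1 Random rotations

Call a centered stationary Gaussian process *regular* if its spectral density $\sum_k\Gamma_ke^{ik\omega}$ has all eigenvalues in $[1/\Lambda,\ \Lambda+\Lambda(1-\rho)^{-2}]$. Every model in $\mathcal P$ is regular.

Let $P$ be the law of $T$ observations of a regular process, and split $\mathbb R^p=V\oplus H$ orthogonally, with $q=\dim H\ge3$. Draw one Haar orthogonal transformation of $H$, apply it to all observations, and call the resulting law $\mathcal R_HP$. Let $\bar P$ be the Gaussian law with the same covariance as $\mathcal R_HP$. It is regular, with autocovariances
$$\bar\Gamma_k=(\Gamma_k)_{VV}\oplus q^{-1}\operatorname{tr}\{(\Gamma_k)_{HH}\}\,I_H .$$

**Proposition 1.** *For every regular process,*
$$\mathrm{TV}(\mathcal R_HP,\bar P)\le\frac{CT}{\sqrt q}\Big(\sum_{k\ge0}\|\Gamma_k-\bar\Gamma_k\|_{(4)}\Big)^2 .$$

This bound allows any rank. A strong component of bounded rank needs a different bound.

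**Proposition 2.** *Suppose the process is regular and the following conditions hold.*

*(a) $H=H_1\oplus H_2$, where $k_0=\dim H_1$ is fixed.*

*(b) The coordinates in $H_2$ are i.i.d. scalar processes, independent of those in $V\oplus H_1$.*

*(c) The cross-covariance between the $V$-part and the $H_1$-part of the whole sample has spectral norm $\lambda$.*

*Then $\mathrm{TV}(\mathcal R_HP,\bar P)\le C(T\lambda^2/\sqrt q+T/q)$.*

### 2.2 Imitating measurement error

Suppose $A_0$ acts on a subspace $V$. Turn $V$ through an angle $\phi$ toward an orthogonal copy of itself. The $V$-part of the new latent series is $\cos\phi$ times the old series, plus white noise. It therefore follows the null model with different variances, although the $(V,V)$ block of the transition matrix has become $(\cos^2\phi)A_0$. The copy can be hidden by a random rotation, provided that its effect on the average autocovariances is cancelled. A refinement of this construction gives the next result.

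**Proposition 3.** *Fix $\rho_0\in(0,\rho)$. Suppose the following conditions hold for a sufficiently small $\kappa>0$.*

*(a) $0<\|A_0\|\le\rho_0$ and $\operatorname{rank}(A_0)\le p/12$.*

*(b) $p\ge T/\kappa^2$ and $0<\varepsilon\le\kappa^2\min\{1,\sqrt p/(T\nu)\}$.*

*Then there is a prior on $\mathcal P$ whose mixture is within total variation $C\sqrt\kappa$ of $P_{(A_0,1,1)}$. Under this prior, $\|A-A_0\|_{\max}\ge c\varepsilon\mu$ with probability at least $1-C/(T\varepsilon^2\mu^2)$. The constants do not depend on $\kappa$.*

## 3 Test Statistics

Write $\Omega=\Omega(A_0)$ and $\bar A=\Omega^{-1}A_0\Omega$. Under the null, $\bar A^\top$ is the transition matrix of the latent series in reversed time. For a triple $G=(G_0,G_1,G_2)$ of $p\times p$ matrices, define the linear maps
$$\begin{aligned}
E&=G_1-A_0G_0,\qquad \bar E=G_1-G_0\bar A,\\
D_0&=G_0-G_1A_0^\top-A_0G_1^\top+A_0G_0A_0^\top,\\
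D_1&=G_1-G_2A_0^\top-A_0G_0+A_0G_1A_0^\top,\\
D_2&=G_2-A_0G_1-G_1\bar A+A_0G_0\bar A .
\end{aligned}$$
At $G=\Gamma(\theta):=(\Gamma_0,\Gamma_1,\Gamma_2)$, the matrices $D_0$ and $D_1$ are autocovariances of $y_{t+1}-A_0y_t$, and $D_2$ is the covariance of the forward and backward residuals.

For an integer $J$, let $\Pi_0$ and $\Pi_2$ be the Frobenius-orthogonal projections onto
$$\operatorname{span}\{I,\ A_0\Omega^jA_0^\top:0\le j\le J\}\quad\text{and}\quad\operatorname{span}\{A_0\Omega^j\bar A:0\le j\le J\}.$$
Define two seminorms and a quadratic form by
$$\mathsf M(G)=\|D_0\|_{\max}+\|D_1\|_{\max},\qquad \mathsf L(G)=\|\Pi_0D_0\|_F+\|\Pi_2D_2\|_F,$$
$$\mathsf Q(G,G)=\frac{\|E\|_F^2}{\sqrt p}+\frac1\nu\Big(\|A_0^\top E\|_F^2+\|\bar E\bar A^\top\|_F^2+\sum_{j=0}^J\|G_0\Omega^jA_0^\top\|_F^2\Big).$$
We write $\mathsf Q(G,G')$ for the associated symmetric bilinear form. When $A_0=0$, terms containing $1/\nu$ are omitted, here and below.

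**Proposition 4.** *There is a $J$, depending only on $\rho$ and $\Lambda$, with the following property. Let $\theta=(A,\sigma,\tau)$ and $\theta_0=(A_0,\sigma_0,\tau_0)$ belong to $\mathcal P$. Put $G=\Gamma(\theta)-\Gamma(\theta_0)$ and $z=\mathsf L(G)+\mathsf Q(G,G)$. Then*
$$\|A-A_0\|_{\max}\le C\{\mathsf M(G)+z/\sqrt p+\mu|\tau-\tau_0|\},\qquad \nu|\tau-\tau_0|\le Cz .$$

To use this, take two blocks of data, the first and the last $n=\lfloor T/3\rfloor$ observations. For block $l$ and $k=0,1,2$, let $\hat\Gamma^{(l)}_k$ be the average of $y_{t+k}y_t^\top$ over the first $n-2$ indices of the block. Put $\hat G^{(l)}=\hat\Gamma^{(l)}-\Gamma(A_0,\sigma_0,\tau_0)$. Our test accepts $H_0$ if and only if some $(\sigma_0,\tau_0)\in[1/\Lambda,\Lambda]^2$ satisfies
$$\mathsf M(\hat G^{(1)})\le C_\alpha\ell,\qquad \mathsf L(\hat G^{(1)})\le C_\alpha/\sqrt T,\qquad \mathsf Q(\hat G^{(1)},\hat G^{(2)})\le C_\alpha\sqrt p/T. \tag{3}$$
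Here $C_\alpha$ is a large constant determined by $\rho$, $\Lambda$ and the target risk $\alpha$.

## 4 Transition Matrix Inference

### 4.1 The rate at a general null

Define
$$\delta(A_0)=\sqrt{\frac{\log p}{T}}+\big(\|A_0\|_{\max}+\|A_0A_0^\top\|_{\max}\big)\min\Big\{1,\ \frac{\sqrt{p+T}}{T\,\|A_0A_0^\top\|_F}\Big\}. \tag{4}$$

**Theorem 1.** *Fix $\alpha\in(0,1)$. There is a constant $C$ such that $R\{A_0,C\delta(A_0)\}\le\alpha$ for every $A_0$ with $\|A_0\|\le\rho$. If $\tau$ is known, the same holds with $\sqrt{\log p/T}$ in place of $\delta(A_0)$.*

Neither $A$ nor $A_0$ has to be sparse. The converse needs one assumption on the singular values $\varsigma_1\ge\dots\ge\varsigma_p$ of $A_0$.

**Assumption 1.** For a fixed $C_0\ge1$, either (i) $p\le C_0T(1+\sum_j\varsigma_j^4)$, or (ii) $\sum_{j>p/12}\varsigma_j^2\le C_0/p$.

Any one of the following is sufficient.

- The dimension satisfies $p=O(T)$.
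- The rank of $A_0$ is at most $p/12$.
- Every nonzero row of $A_0$ has Euclidean norm at least $T^{-1/4}$. Indeed, either there are at most $p/12$ such rows, or $\sum_j\varsigma_j^4\ge\sum_iB_{ii}^2\ge p/(12T)$.
- The sum $\sum_{ij}|A_{0,ij}|$ is bounded by a constant $R_1$, as in Proposition 2 of Lyu et al. (2020). Then $\sum_j\varsigma_j\le R_1$, so the sum in (ii) is at most $12R_1^2/p$.

**Theorem 2.** *Fix $\alpha\in(0,1)$ and $\rho_0\in(0,\rho)$. Suppose the following conditions hold.*

*(a) $\|A_0\|\le\rho_0$.*

*(b) $A_0$ satisfies Assumption 1.*

*Then $R\{A_0,c\,\delta(A_0)\}\ge1-\alpha$ for a constant $c>0$.*

Thus (4) is the optimal rate at each such null individually. Its second term is caused entirely by the unknown measurement error variance.

### 4.2 The constant at the zero null

Now let $A_0=0$. Let $\mathcal A_s(c)$ consist of the $\theta\in\mathcal P$ for which every row of $A$ has at most $s$ nonzero entries and
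$$\frac{\sigma}{\sigma+\tau}\|A\|_{\max}\ge c\sqrt{\log(p^2)/T}.$$
The choice $s=p$ imposes no sparsity. Let $R_s(c)$ be the minimax risk for testing $A=0$ against $\mathcal A_s(c)$.

**Theorem 3.** *Suppose $p\to\infty$ and $\log p=o(T)$. Let $1\le s\le p$, and fix $c>0$.*

*(a) For every such $s$, $R_s(c)\to0$ if $c>\sqrt{2(1+\rho^2)}$, and $R_s(c)\to1$ if $c<\sqrt2$.*

*(b) If $s\log(ep/s)=o(T)$, then $R_s(c)\to0$ for all $c>\sqrt2$.*

*(c) If $s/(T\log p)\to\infty$, then $R_s(c)\to1$ for all $c<\sqrt{2(1+\rho^2)}$.*

We add two remarks. First, Lyu et al. (2020) divide $\sigma|A_{ij}|$ by the square root of
$$(\sigma+\tau)^2+\tau^2(A_{ij}^2+2A_{ii}A_{jj}+\|A_{i:}\|^2\|A_{j:}\|^2)+\tau(\sigma+\tau)(\|A_{i:}\|^2+\|A_{j:}\|^2).$$
This quantity is at least $(\sigma+\tau)^2$, and it tends to $(\sigma+\tau)^2$ at the signal entry of our least favorable alternatives. Theorem 3 therefore also holds in their normalization, and its constants compare directly with their $2\sqrt2$.

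Second, the constant increases in (c) because dense rows can cancel part of the lag-one covariance created by $A_{ij}$. Such cancellation necessarily raises the variances of coordinates $i$ and $j$. The optimal test exploits this through
$$W_{ij}(r)=|\hat\Gamma_{1,ij}|+\frac r2\big(\hat\Gamma_{0,ii}+\hat\Gamma_{0,jj}-2\hat v\big) \tag{5}$$
with $r=\rho$. Here $\hat\Gamma_k=(T-1)^{-1}\sum_{t<T}y_{t+k}y_t^\top$ and $\hat v=\operatorname{tr}(\hat\Gamma_0)/p$.

## 5 A Network Example

Let $\|A_0\|\le\rho_0$, and let $A_0$ have $m\ge1$ nonzero entries, all exceeding a fixed positive constant in magnitude. Then $\mu\asymp1$, $\nu^2\asymp m$, and Assumption 1 holds. The optimal rate is
$$\sqrt{\frac{\log p}{T}}+\min\Big\{1,\ \frac1T\sqrt{\frac pm}\Big\}.$$
So the rate of Lyu et al. (2020) is attainable without sparsity if and only if $p=O(mT\log p)$, as long as $\log p=o(T)$. If $p\ge mT^2$, no test detects all entrywise discrepancies of a certain constant size.

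The dependence on $m$ is not monotone. At $p=T^2$, the rate is $\sqrt{\log p/T}$ both for the empty network and for a network with $p$ edges. For a network with a single edge, it is of order one.

## 6 Discussion

The global rate of Lyu et al. (2020) needs no sparsity at the zero null or at nulls with many strong edges. At the nulls between these cases, an unknown measurement error variance can make it unattainable.

Some questions remain open. We have not proved the lower bound for nulls that violate Assumption 1, which requires $p\gg T$ and many small nonzero singular values. Between the regimes of Theorem 3(b) and (c), we only locate the constant between the two stated values. The test in (b) searches over supports and is not computationally efficient in general. Finally, we treat only nulls that specify all of $A$, and do not address false discovery rate control.

## Appendix: Proofs

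### A.1 Standard facts

We have $\Sigma=\sigma I+A\Sigma A^\top$ and $\sigma I\preceq\Sigma\preceq\sigma(1-\rho^2)^{-1}I$. Hence
$$\|\Sigma^{-1/2}A\Sigma^{1/2}\|^2=\|I-\sigma\Sigma^{-1}\|\le\rho^2. \tag{A1}$$
If $\|A\|,\|A'\|\le\rho$, telescoping the products gives, for $1\le j\le\infty$,
$$\sum_{k\ge0}\|A^k\Omega(A)-A'^k\Omega(A')\|_{(j)}\le C\|A-A'\|_{(j)}. \tag{A2}$$
The covariance matrix of a stacked regular sample obeys the same eigenvalue bounds as the spectral density. For two regular processes, Pinsker's inequality therefore gives
$$\mathrm{TV}(P,P')^2\le CT\sum_{k\ge0}\|\Gamma_k-\Gamma'_k\|_F^2. \tag{A3}$$
Let $g\sim N(0,S)$ and $X=g^\top Mg$ with $M$ symmetric. The moment generating function argument of Laurent and Massart (2000, Lemma 1), which applies to weights of either sign, gives
$$\mathbb P\{X-\mathbb EX>\sqrt{2x\operatorname{Var}X}+2\|S\|\|M\|x\}\le e^{-x}. \tag{A4}$$

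Let $L,L'$ be the likelihood ratios of $N(0,I+K)$ and $N(0,I+K')$ to $N(0,I)$. Under the first law, $\log L$ has mean $\{\operatorname{tr}K-\log\det(I+K)\}/2$ and variance $\|K\|_F^2/2$. If $KK'$ has spectral radius below one, then
$$\mathbb E_0LL'=\det(I-KK')^{-1/2}. \tag{A5}$$
The Gaussian integral converges because
$$(I+tK)^{-1}+(I+tK')^{-1}-I=(I+tK)^{-1}(I-t^2KK')(I+tK')^{-1}$$
is nonsingular for $0\le t\le1$, and so remains positive definite.

Finally, let $\bar L$ be the likelihood ratio of a mixture to $P_0$, and let $0\le\tilde L\le\bar L$ be a truncation of it. The total variation distance is
$$\mathbb E_0(1-\bar L)_+\le\mathbb E_0|1-\tilde L|\le\{\mathbb E_0\tilde L^2-1+2(1-\mathbb E_0\tilde L)\}^{1/2}. \tag{A6}$$

### A.2 Proof of Proposition 1

Both laws are invariant under orthogonal transformations of $H$. It thus suffices to compare their integrals of an invariant function $\varphi$ with values in $[0,1]$. Put $F(S)=\int\varphi\,p_S$, where $p_S$ is the $N(0,S)$ density on $\mathbb R^{pT}$. We must bound $|F(S)-F(\bar S)|$, where $S$ and $\bar S$ are the covariances of $P$ and $\bar P$.

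Let $X$ range over the matrices $q^{-1/2}(e_ae_b^\top-e_be_a^\top)$, $a<b$, for an orthonormal basis $(e_a)$ of $H$. These act on every observation. Put $\mathcal CM=\sum_X[X,[X,M]]$. On $H$,
$$\sum_XX^2=-\frac{q-1}qI,\qquad \sum_XXMX=\frac{M^\top-(\operatorname{tr}M)I}{q}.$$
So $\mathcal C$ vanishes on the $(V,V)$ block and on $I_H$. It acts as $-(q-1)/q$ on the off-diagonal blocks. On the $(H,H)$ block, it acts as $-2$ on traceless symmetric matrices and as $-2(q-2)/q$ on antisymmetric matrices. Consequently $M_k(u)=e^{u\mathcal C}\Gamma_k-\bar\Gamma_k$ satisfies
$$\|M_k(u)\|_{(4)}\le Ce^{-u/2}\|\Gamma_k-\bar\Gamma_k\|_{(4)}.$$
The path $S_u=e^{u\mathcal C}S$ runs from $S$ to $\bar S$. It averages conjugates of $S$ over a Brownian motion on the rotation group, so $S_u\succeq I/\Lambda$.

Put $K_X=[X,S_u]$. By invariance, $F(e^{tX}S_ue^{-tX})$ does not depend on $t$. Differentiating twice gives $F'(S_u)[[X,K_X]]=-F''(S_u)[K_X,K_X]$. The derivative of $p_S$ in the direction $K$ is $\langle K,\nabla^2p_S\rangle/2$. Therefore
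$$\frac d{du}F(S_u)=-\frac14\int\varphi\,\langle\mathcal T,\nabla^4p_{S_u}\rangle,\qquad \mathcal T=\sum_XK_X\otimes K_X .$$
By Cauchy–Schwarz and orthogonality of Hermite polynomials, the integral is at most $\sqrt{24}\Lambda^2\|\mathcal T\|_F$ in absolute value. Moreover $\|\mathcal T\|_F=\|\mathcal D\|_{(4)}^2$, where $\mathcal D$ is the matrix with columns $\operatorname{vec}K_X$.

Decompose $\mathcal D$ by lags $|k|<T$. The lag-$k$ term is a composition of three maps.

1. The first sends coefficients to a linear combination of the matrices $X$. Its norm is $\sqrt{2/q}$.
2. The second takes the commutator with $M_k(u)$. Its Schatten-4 norm is at most $2q^{1/4}\|M_k(u)\|_{(4)}$.
3. The third repeats a block along the $k$th block diagonal. Its norm is at most $\sqrt T$.

Thus $\|\mathcal D\|_{(4)}\le C\sqrt Tq^{-1/4}\sum_{k\ge0}\|M_k(u)\|_{(4)}$. Integrating over $u\ge0$ finishes the proof. ∎

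### A.3 Proof of Proposition 2

Put $\omega=T\lambda^2/\sqrt q+T/q$. We may assume that $\omega$ is below a small constant. Regularity gives $\lambda\le C$.

Whiten the sample by $\bar S$, which commutes with the rotations. For a rotation $O$, let $\Pi$ project $H$ onto $OH_1$, and put $a=\{\Pi+q^{-1/2}(I-\Pi)\}\otimes I_T$. By (b), the whitened covariance is $I+K$, where
$$K=\begin{pmatrix}0&Fa\\aF^\top&aNa\end{pmatrix},\qquad \|F\|\le C\lambda,\quad\|F\|_F\le C\lambda\sqrt T,\quad\|N\|\le C .$$
Also $\|K\|_F^2\le CT$ and $\mathbb E_OK=0$.

Use primes for an independent rotation. Put $M=aa'$ and $o^2=\|\Pi\Pi'\|_F^2+(2k_0+1)/q$. Then $\|M\|\le o$ and $\|M\|_F\le\sqrt T\,o$. The product $KK'$ is similar to
$$\begin{pmatrix}FMF'^\top&o^{-1/2}FMN'M^\top\\ o^{1/2}NMF'^\top&F^\top F'M^\top+NMN'M^\top\end{pmatrix}.$$
Let $\xi=\lambda^2o+o^2$, and note that $\lambda o^{3/2}\le\xi$. The displayed matrix has spectral norm at most $C\xi$, Frobenius norm at most $C\sqrt T\xi$, and trace at most $CT\xi$ in absolute value. So for a small constant $c_0$, (A5) gives, on the event $o\le c_0$,
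$$\log\mathbb E_0LL'\le\Phi:=\tfrac12\operatorname{tr}(KK')+CT\xi^2 .$$

The quantity $\|\Pi\Pi'\|_F^2$ is a sum of $k_0^2$ squared coordinates of uniform unit vectors. Hence $\mathbb P(qo^2>x)\le Ce^{-cx}$. We also have $|\Phi|\le CT\xi\le C\omega qo^2$ and $\mathbb E\operatorname{tr}(KK')=0$. It follows that
$$\mathbb Ee^\Phi\le1+\mathbb E\Phi+\mathbb E\Phi^2e^{|\Phi|}\le1+C\omega^2 .$$

Choose $c_1>0$ with $\mathbb P(o>c_0)\le Ce^{-3c_1q}$, and replace $L$ by $L1\{L\le e^{c_1q}\}$. Pairs with $o>c_0$ then contribute at most $Ce^{-c_1q}\le C\omega^2$ to the second moment. Under the rotated law, $\mathbb E(\log L)^2\le CT^2$, so the truncation loses mass at most $CT^2/q^2$. Now apply (A6). ∎

### A.4 Proof of Proposition 3

Let $V$ be the sum of the row and column spaces of $A_0$, so that $\dim V\le p/6$. We regard $A_0$ as an operator on $V$, and call the coordinates in $V^\perp$ hidden. Put
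$$q=p-\dim V,\qquad \chi=\kappa/T,\qquad n_0=\kappa^2p/T\ge1,\qquad \rho_1=(\rho_0+\rho)/2 .$$
Note that $\varepsilon\|A_0\|_F^2\le\varepsilon\sqrt p\,\nu\le n_0$.

**Step 1: an exact match on $V$.** Let $u\in V$ be a longest row of $A_0$, normalized to unit length. Then $\|A_0uu^\top A_0^\top\|_{\max}=\|B\|_{\max}$. For $\gamma\in\{0,\varepsilon/12\}$, define operators on $V$ by
$$Y=\frac{\varepsilon I-\rho_0\gamma\,uu^\top A_0^\top}{1+\chi},\qquad Z=\{\varepsilon I-(1+\chi)YY^\top-\gamma(2+\rho_0^2)uu^\top\}^{1/2}.$$
For small $\kappa$, we have $\|Y\|\le2\varepsilon$ and $\varepsilon I/2\preceq Z^2\preceq\varepsilon I$.

Consider the state $(x,h,g,\zeta,\zeta')\in V^3\oplus\mathbb R^2$, driven by independent standard Gaussian innovations $\xi$. With $w_t=Yx_t+Zh_t+\sqrt\gamma(\zeta_t+\zeta'_t)u$, let
$$\begin{aligned}
x_{t+1}&=A_0(x_t-w_t)+\sqrt\chi\,g_t+\xi^x_{t+1},\\
h_{t+1}&=-Z^{-1}YA_0(x_t-w_t)+\xi^h_{t+1},\\
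g_{t+1}&=\xi^g_{t+1},\qquad \zeta_{t+1}=-\rho_0\zeta'_t+\xi^\zeta_{t+1},\qquad \zeta'_{t+1}=\xi^{\zeta'}_{t+1}.
\end{aligned}$$
Call this transition matrix $A_1$. Let $A_\circ$ be the matrix that has only the block $A_0$ and the entry $-\rho_0$. Then $\|A_1-A_\circ\|_{(j)}\le C\sqrt\varepsilon\|A_0\|_{(j)}+\sqrt\chi\,p^{1/j}$, so
$$\|A_1\|\le\rho_1,\qquad\|A_1-A_\circ\|_{(4)}^2\le C\kappa\sqrt p/T,\qquad\|A_1-A_\circ\|_F^2\le C\kappa p/T. \tag{A7}$$

The series $\tilde\xi_t=\sqrt\chi\,g_{t-1}+\xi^x_t$ is white with variance $1+\chi$. Substitution gives
$$w_t=Y\tilde\xi_t+Z\xi^h_t+\sqrt\gamma(\zeta_t+\zeta'_t)u,\qquad x_{t+1}-A_0x_t=\tilde\xi_{t+1}-A_0w_t .$$
The series $\zeta+\zeta'$ has variance $2+\rho_0^2$, lag-one autocovariance $-\rho_0$, and no further autocovariances. By the choice of $Y$ and $Z$, the autocovariances of $x_{t+1}-A_0x_t$ are $(1+\chi)I+\varepsilon B$ at lag zero, $-\varepsilon A_0$ at lag one, and zero afterwards. Hence $x$ has the law of the *observations* in (1) with parameter $(A_0,1+\chi-\varepsilon,\varepsilon)$.

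Scale the state by $\sqrt\sigma$ and add measurement error of variance $\tau$, where
$$\sigma=(1+\chi-\varepsilon)^{-1},\qquad\tau=1-\sigma\varepsilon .$$
Both lie in $[1/\Lambda,\Lambda]$ for small $\kappa$. The $V$-part of the data now has exactly its law under $(A_0,1,1)$. Note also that $\sigma(1+\chi)+\tau=2$.

**Step 2: matching the hidden traces.** Let $t_k$ be the trace of the lag-$k$ autocovariance of the unscaled hidden coordinates, less their number when $k=0$. The coordinates $g,\zeta,\zeta'$ contribute only $\rho_0^2$, at lag zero.

Let $\iota$ be the inclusion of the $h$-block, and put $F_1=\iota^\top A_1$ and $F_2=A_1\iota$. Both have squared Frobenius norm at most $C\varepsilon\|A_0\|_F^2\le Cn_0$. The lag-$k$ autocovariance of $h$ is
$$\iota^\top A_1^k\iota+F_1A_1^k\Omega(A_1)F_1^\top ,$$
and $\iota^\top A_1^k\iota=F_1A_1^{k-2}F_2$ for $k\ge2$. Thus $t_k=t^*1_{\{k=1\}}+O(n_0\rho_1^k)$, where $t^*=\operatorname{tr}(F_1\iota)$ satisfies $(t^*)^2\le Cpn_0$.

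Append a block of $q_0=\lceil p/4\rceil$ hidden coordinates with transition matrix $bI$, where $b=-t^*/q_0$. Since $q_0b^2\le Cn_0$, the updated traces satisfy $|t_k|\le Cn_0\rho_1^k$ for all $k\ge0$.

Next append
$$n=\lfloor(q\chi-t_0)(1-\rho^2)/(2\rho^2)\rfloor\asymp\kappa p/T$$
two-dimensional blocks. The $l$th has as transition matrix $\rho$ times the rotation by an angle $\phi_l$. It adds $2\rho^2/(1-\rho^2)$ to $t_0$, and $2\rho^k\cos(k\phi_l)/(1-\rho^2)$ to $t_k$ for $k\ge1$.

To choose the angles, put $a_k=-(1-\rho^2)t_k/(2n\rho^k)$. Since $\sum_{k\ge1}|a_k|\le C\kappa$, the function $\pi^{-1}(1+2\sum_{k\ge1}a_k\cos k\phi)$ is a density on $[0,\pi]$. For independent angles from this density, the new trace at lag $k\ge1$ has mean zero and variance at most $Cn\rho^{2k}$. We may therefore fix angles for which the final traces satisfy
$$(t_0-q\chi)^2+\sum_{k\ge1}t_k^2\le Cn. \tag{A8}$$

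We have used at most $3p/4+3+2n\le p$ coordinates. Give the remaining ones transition zero, and call the full matrix $A_2$. It has norm at most $\rho$. The prior is $(OA_2O^\top,\sigma,\tau)$, where $O$ is the identity on $V$ and Haar on $V^\perp$. Its mixture is $\mathcal R_{V^\perp}P_{(A_2,\sigma,\tau)}$.

**Step 3: the total variation bound.** For $H\subset V^\perp$, we have $\mathcal R_{V^\perp}\mathcal R_H=\mathcal R_{V^\perp}$. So inside $\mathcal R_{V^\perp}$ we may replace a law $P$ by its Gaussian average $\bar P$ over $H$, at a cost of $\mathrm{TV}(\mathcal R_HP,\bar P)$. Each replacement preserves regularity, the law on $V$ and the hidden traces.

First apply Proposition 2 with $H_1$ the $(\zeta,\zeta')$-plane and $H_2$ the $q_0$-block. Deleting the entries of $A_1$ that contain $\sqrt\gamma$ decouples this plane. So (A2) gives $\lambda^2\le C\varepsilon\|A_0\|^2\le C\varepsilon\nu$, and the cost is at most $C\kappa^2$. The result is a larger block of i.i.d. scalar processes, independent of all other coordinates.

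Next merge the $n$ rotation blocks into this block, one at a time, by Proposition 2 with $\lambda=0$. The total cost is at most $CnT/p\le C\kappa$. The autocovariances of the resulting scalar process differ from $(\sigma+\tau)1_{\{k=0\}}$ by at most $C(|b|+n/p)\le C\kappa/\sqrt T$, summed over lags.

Finally apply Proposition 1 with $H=V^\perp$. Compare the current $\Gamma_k$ with the invariant matrix $\Gamma_k^\circ=(\Gamma_k)_{VV}\oplus(\sigma+\tau)1_{\{k=0\}}I$. By (A2), (A7) and the preceding bound,
$$\sum_k\|\Gamma_k-\bar\Gamma_k\|_{(4)}\le2\sum_k\|\Gamma_k-\Gamma^\circ_k\|_{(4)}\le C(\kappa\sqrt p/T)^{1/2}.$$
This step therefore costs at most $C\kappa$.

We are left with the null law on $V$ and $q$ independent hidden coordinates, each with autocovariances $(\sigma+\tau)1_{\{k=0\}}+\sigma t_k/q$. By (A3), (A8) and $\sigma(1+\chi)+\tau=2$, this law is within $C\sqrt{Tn/q}\le C\sqrt\kappa$ of the null.

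**Step 4: separation.** The $(V,V)$ block of $A_2$ is unchanged by $O$. It equals
$$A_V=A_0-(\varepsilon A_0-\rho_0\gamma A_0uu^\top A_0^\top)/(1+\chi).$$
For at least one of the two values of $\gamma$, some entry of $A_V-A_0$ has magnitude at least $c\varepsilon\mu$. Fix that value and that entry. The remainder satisfies $\|A_2-A_V\|_F^2\le C\kappa p/T$, and each of its blocks is Haar rotated on at least one side. Any fixed entry of the rotated remainder therefore has second moment at most $C\|A_2-A_V\|_F^2/q\le C/T$. Markov's inequality completes the proof. ∎

### A.5 Proof of Proposition 4

Put $\Delta=A-A_0$, $d=\tau-\tau_0$ and $d'=\sigma+\tau-\sigma_0-\tau_0$. Direct substitution gives $E=\Delta\Sigma-dA_0$, $\bar E=A\Sigma-\Sigma\bar A-d\bar A$, and
$$\begin{aligned}
D_0&=d'I+dB+\Delta\Sigma\Delta^\top,\qquad \Delta\Sigma\Delta^\top=(E+dA_0)\Sigma^{-1}(E+dA_0)^\top,\\
D_1&=-dA_0+\sigma\Delta+\Delta A\Sigma\Delta^\top,\\
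D_2&=dA_0\bar A+(E+dA_0)\Sigma^{-1}(\bar E+d\bar A).
\end{aligned} \tag{A9}$$

**The first inequality.** We have $|\operatorname{tr}D_0|\le\sqrt p\,z$, $\|E\|_F^2\le\sqrt p\,z$ and $\operatorname{tr}B\le p\mu$. Taking the trace of $D_0$ therefore gives $|d'|\le C(z/\sqrt p+\mu|d|)$. The diagonal of $D_0$ gives
$$\max_i(\Delta\Sigma\Delta^\top)_{ii}\le\mathsf M(G)+|d'|+\mu|d|.$$
By (A1), the same quantity bounds $\|\Delta A\Sigma\Delta^\top\|_{\max}$. The formula for $D_1$ now yields the claim.

**The second inequality.** Since $|d|\le\Lambda$, we may assume $\nu>0$ and $z\le c_0\nu$, for a small $c_0$ chosen below.

We first approximate the unknown matrix $N=I+d\Sigma^{-1}$ by a polynomial in $\Omega$. Let $\Sigma_0=\sigma_0\Omega$ and $\Sigma_d=\Sigma_0-dI$. Then $\Sigma=\Sigma_d+G_0$ and $N=\Sigma^{-1}(\Sigma_0+G_0)$. The spectra of $\Sigma$ and $\Sigma_d$ lie in a fixed compact interval. For a small $\beta>0$, choose a polynomial $f$ within $\beta$ of $1/\max(x,1/\Lambda)$ on that interval, and let $J=\deg f+1$.

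The matrix $P=f(\Sigma_d)\Sigma_0$ is a polynomial in $\Omega$ of degree at most $J$. Its spectrum lies in $[c,C]$. Here and below, $c$ and $C$ do not depend on $\beta$. We have
$$(N-P)A_0^\top=\Sigma^{-1}G_0A_0^\top+\{\Sigma^{-1}-f(\Sigma)\}\Sigma_0A_0^\top+\{f(\Sigma)-f(\Sigma_d)\}\Sigma_0A_0^\top .$$
Expand the last term using $\Sigma^k-\Sigma_d^k=\sum_{i<k}\Sigma^iG_0\Sigma_d^{k-1-i}$. For $j\le J$,
$$\|G_0\Omega^jA_0^\top\|_{(4)}^4\le C_\beta\|G_0\Omega^jA_0^\top\|_F^2\le C_\beta\nu z .$$
If $c_0$ is small enough given $\beta$, it follows that
$$\|(N-P)A_0^\top\|_{(4)}\le C\beta\sqrt\nu. \tag{A10}$$

Now put
$$U_0=d'I+dA_0PA_0^\top,\qquad U_2=dA_0P\bar A,\qquad m=\sqrt p\,|d'|+\nu|d|.$$
The matrices $U_0$ and $U_2$ lie in the ranges of $\Pi_0$ and $\Pi_2$. We claim that
$$cm\le\|U_0\|_F+\|U_2\|_F\le Cm. \tag{A11}$$
The upper bound is Hölder's inequality. For the lower bound, let $R=P\Omega^{-1}$, which is symmetric with spectrum in $[c,C]$. Choose $b\in(0,C]$ so that $W=B-bRA_0^\top A_0R$ has trace zero. Then $\|W\|_F\le C\nu$ and
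$$\langle W,U_0\rangle=d\,\{\langle B,A_0PA_0^\top\rangle-b\|A_0RA_0P^{1/2}\|_F^2\}.$$
Here $\langle B,A_0PA_0^\top\rangle\ge c\nu^2$. Since $U_2=dA_0RA_0\Omega$, we also have $|d|\|A_0RA_0P^{1/2}\|_F^2\le C\nu\|U_2\|_F$. Thus $\nu|d|\le C(\|U_0\|_F+\|U_2\|_F)$. Together with $\sqrt p|d'|\le\|U_0\|_F+C\nu|d|$, this proves (A11).

By (A9),
$$\begin{aligned}
D_0-U_0&=dA_0(N-P)A_0^\top+d(A_0\Sigma^{-1}E^\top+E\Sigma^{-1}A_0^\top)+E\Sigma^{-1}E^\top,\\
D_2-U_2&=dA_0(N-P)\bar A+d(A_0\Sigma^{-1}\bar E+E\Sigma^{-1}\bar A)+E\Sigma^{-1}\bar E .
\end{aligned}$$
Take inner products with $U_0$ and $U_2$, respectively. By (A10), the first terms contribute at most $C\beta m^2$. Since $\|A_0\|_F^2\le\sqrt p\,\nu$, the middle terms contribute at most
$$C|d'd|\,\|A_0\|_F\|E\|_F+Cd^2\nu(\|A_0^\top E\|_F+\|\bar E\bar A^\top\|_F)\le Cm^2\sqrt{z/\nu}.$$
The last terms contribute at most
$$C|d'|\|E\|_F^2+C|d|(\|A_0^\top E\|_F^2+\|\bar E\bar A^\top\|_F^2)\le Cmz .$$
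Also $|\langle U_0,D_0\rangle|+|\langle U_2,D_2\rangle|\le Cm\,\mathsf L(G)$. With (A11), we obtain $m^2\le Cmz+C(\beta+\sqrt{c_0})m^2$. Choosing first $\beta$ and then $c_0$ small gives $m\le Cz$. ∎

### A.6 Proof of Theorem 1

We may assume $\log p\le cT$ for a small $c$, because otherwise the alternative is empty for large $C$. By the Markov property and (A1), the mutual information between the two blocks is at most $Cp\rho^{2T/3}$. By Pinsker's inequality, we may treat the blocks as independent at a cost of $\alpha/4$ in probability.

Put $Z_l=\hat\Gamma^{(l)}-\Gamma(\theta)$. For a triple $W$ of unit Frobenius norm, $\langle W,Z_l\rangle$ is a centered Gaussian quadratic form. Its matrix has Frobenius norm at most $C/\sqrt T$ and spectral norm at most $C/T$. In particular, $\operatorname{Cov}(Z_l)\preceq CI/T$.

Left or right multiplication by a matrix $M$ on $\mathbb R^{p\times p}$ has Schatten-4 norm $p^{1/4}\|M\|_{(4)}$. The operator representing $\mathsf Q$ therefore has Frobenius norm at most $C\sqrt p$. Consequently, for any fixed $G$,
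$$\mathbb E\,\mathsf Q(Z_1,Z_2)^2\le Cp/T^2,\qquad \mathbb E\,\mathsf Q(G,Z_l)^2\le C\,\mathsf Q(G,G)\sqrt p/T .$$
As $(\sigma_0,\tau_0)$ varies, $G=\Gamma(\theta)-\Gamma(A_0,\sigma_0,\tau_0)$ stays in a space of dimension at most three. Apply the second bound to a $\mathsf Q$-orthogonal basis of this space. Use (A4) and a union bound for $\mathsf M$, and Markov's inequality for the rest. With probability at least $1-\alpha/4$, simultaneously for all such $G$,
$$\mathsf M(Z_1)\le C\ell,\quad \mathsf L(Z_1)\le \frac C{\sqrt T},\quad|\mathsf Q(Z_1,Z_2)|\le \frac{C\sqrt p}T,\quad \mathsf Q(G,Z_l)^2\le \frac{C\sqrt p}T\mathsf Q(G,G).$$

Work on this event. Under the null, the true variances satisfy (3) if $C_\alpha$ is large. Under any $\theta$, acceptance implies that some $G$ has $\mathsf M(G)\le C\ell$ and $z\le C\sqrt{p+T}/T$. Proposition 4 and $|\tau-\tau_0|\le\Lambda$ then give $\|A-A_0\|_{\max}\le C\delta(A_0)$. So each error probability is at most $\alpha/2$ at a larger separation. If $\tau$ is known, restrict (3) to $\tau_0=\tau$. ∎

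### A.7 Proof of Theorem 2

We use the null $(A_0,1,1)$ and a small constant $\kappa$. For any prior, the risk is at least one minus the total variation distance of its mixture from the null, minus the prior mass outside the alternative.

**Step 1: the term $\ell$.** Let $A^{(j)}=A_0+\kappa\ell e_je_j^\top$, with $j$ uniform and $\sigma=\tau=1$. Reveal the latent series to the test. Starting each chain from the null stationary law changes its distribution by at most $C\kappa$, by (A2) and Pinsker's inequality.

The resulting likelihood ratios satisfy $\mathbb E_j\log L_j\le C\kappa^2\log p$. For $i\ne j$, the product $L_iL_j$ is the likelihood ratio of the chain with both perturbations, so $\mathbb E_0L_iL_j=1$. If $\log p\le1/\kappa$, Pinsker's inequality bounds the total variation by $C\sqrt\kappa$. Otherwise, truncate each $L_j$ at $\sqrt p$. Since $\mathbb E_j(\log L_j)_+\le\mathbb E_j\log L_j+1$, this loses mass at most $C\kappa$. The truncated mixture has second moment at most $1+p^{-1/2}$, so (A6) again gives $C\sqrt\kappa$.

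**Step 2: rescaling.** Take $A=(1-\varepsilon)A_0$, $\sigma=1/(1-\varepsilon)$ and $\tau=2-\sigma$, with $\varepsilon=\kappa\min\{1,(\sqrt T\nu)^{-1}\}$. Expand the autocovariances in products of $A_0$ and $A_0^\top$. The terms of degree zero and one agree with the null. A term of degree $j\ge2$ changes by at most $j\varepsilon\nu\rho^{j-2}$ in Frobenius norm. By (A3), the total variation is at most $C\kappa$, while the separation is $\varepsilon\|A_0\|_{\max}$.

Since $\|B\|_{\max}\le\nu$, Steps 1 and 2 give the lower bound at a constant multiple of
$$\delta_1=\ell+\mu\min\{1,(\sqrt T\nu)^{-1}\}.$$

**Step 3: rotation.** Put $\varepsilon_0=\min\{1,\sqrt p/(T\nu)\}$, so that $\delta(A_0)\le\delta_1+\mu\varepsilon_0$. It remains to treat the case $\mu\varepsilon_0>C_1\delta_1$, where $C_1$ is large given $\kappa$ and $C_0$. In this case $p>C_1^2T$ and $\sqrt T\mu\varepsilon_0\ge cC_1$. Assumption 1(i) would give $\mu\varepsilon_0\le C\sqrt{C_0}\,\delta_1$, so (ii) holds.

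Truncate the singular value decomposition of $A_0$ at rank $\lfloor p/12\rfloor$, and call the result $A_0'$. Then $\|A_0-A_0'\|_F\le\sqrt{C_0}/(C_1\sqrt T)$. The truncation does not increase $\nu$ or the spectral norm, and it reduces $\mu$ by at most one half. By (A2) and (A3), it moves the null law by at most $C/C_1$.

Apply Proposition 3 to $A_0'$ with $\varepsilon=\kappa^2\varepsilon_0$. For large $C_1$, the mixture is within $C\sqrt\kappa$ of the original null, and $\|A-A_0\|_{\max}\ge c\kappa^2\mu\varepsilon_0$ with prior probability at least $1-\kappa$. Choosing $\kappa$ small given $\alpha$ finishes the proof. ∎

### A.8 Proof of Theorem 3

Write $v=\sigma+\tau$, and let $\varepsilon>0$ be small and fixed.

**Upper bounds.** For a fixed $r>0$, reject when
$$\max_{i,j}W_{ij}(r)>2(1+\varepsilon)\sqrt{1+r^2}\,\hat v\ell\qquad\text{or}\qquad\langle\hat\Gamma^{(1)}_1,\hat\Gamma^{(2)}_1\rangle>p/\sqrt T .$$
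As in A.6, we may treat the blocks as independent. The inner product then has mean $\|\Gamma_1\|_F^2$ and variance at most $C(\|\Gamma_1\|_F^2/T+p^2/T^2)$.

Under the null, the second event has vanishing probability, and $\hat v=v+o_p(\ell)$. The centered quadratic form
$$\pm\hat\Gamma_{1,ij}+\tfrac r2(\hat\Gamma_{0,ii}+\hat\Gamma_{0,jj}-2v)$$
has variance $v^2(1+r^2)/(T-1)$ if $i\ne j$, and $v^2(1+2r^2)/(T-1)$ if $i=j$. Its matrix has norm $O(1/T)$. Apply (A4) with $x=(2+\varepsilon)\log p$ in the first case and $x=(1+\varepsilon/2)\log p$ in the second. A union bound shows that the size tends to zero.

Under an alternative with $\|\Gamma_1\|_F^2\ge2p/\sqrt T$, the second event has probability tending to one uniformly. Otherwise, put $b_i=(A\Sigma A^\top)_{ii}=\Gamma_{0,ii}-v$. The average of the $b_i$ is at most $C\|\Gamma_1\|_F^2/p=o(\ell)$, so again $\hat v=v+o_p(\ell)$. We have $\Gamma_1=\sigma A+A\Gamma_1A^\top$. For $r=\rho$, (A1) gives
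$$|(A\Gamma_1A^\top)_{ij}|\le r\sqrt{b_ib_j}\le r(b_i+b_j)/2. \tag{A12}$$
At a largest entry of $A$, it follows that
$$W_{ij}(r)\ge\sigma|A_{ij}|-o_p(\ell)\ge\sqrt2\,c\,v\ell-o_p(\ell),$$
uniformly over the alternative. The power tends to one if $c>(1+\varepsilon)\sqrt{2(1+r^2)}$. This proves the upper bound in (a).

For (b), take $r$ small. Reject also if $u^\top\hat\Gamma_1w>r/(2\Lambda)$ for some $s$-sparse unit vectors $u,w$. Taking a $1/4$-net on each support gives at most $\exp\{Cs\log(ep/s)\}=e^{o(T)}$ pairs. By (A4), $\sup_{u,w}|u^\top(\hat\Gamma_1-\Gamma_1)w|=o_p(1)$ uniformly over $\mathcal P$. So the size still vanishes, and the power tends to one whenever $\sup_{u,w}|u^\top\Gamma_1w|>r/\Lambda$. In the remaining case (A12) holds, because the rows of $A$ are $s$-sparse and $b_i\ge\|A_{i:}\|^2/\Lambda$. The preceding argument then applies.

**Lower bounds.** We first prove (c), with $\sigma=\tau=1$. Fix $\rho'\in(0,\rho)$ and $k_0\ge2$. Consider a chain in which $h_1$ is white and
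$$h_{l,t+1}=\rho'h_{l-1,t}+\text{innovation},\qquad 2\le l\le k_0 .$$
Let $\tilde h_l$ be $h_l$ divided by its standard deviation. The correlation $r$ between $h_{k_0,t+1}$ and $h_{k_0-1,t}$ tends to $\rho'$ as $k_0$ grows. So $r$ can be made arbitrarily close to $\rho$.

Put
$$w=\frac{2(1-\varepsilon)\ell}{\sqrt{1+r^2}},\qquad a=2(1+r^2)w,\qquad\beta^2=2rw .$$
Place the chain in a block $H$ of $q=\lfloor s/2\rfloor$ coordinates. Draw $i$ and $j$ uniformly from two disjoint sets of $\lfloor p/4\rfloor$ coordinates outside $H$, and let
$$x_{j,t+1}=\beta\tilde h_{k_0-1,t}+\text{innovation},\qquad x_{i,t+1}=ax_{j,t}-\beta\tilde h_{k_0,t}+\text{innovation}.$$
All other coordinates are white. Finally, conjugate the transition matrix by a Haar rotation of $H$.

The resulting matrix has norm $\rho'+o(1)$ and at most $q+1\le s$ nonzero entries per row. Rows $i$ and $j$ have vanishing norms, and
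$$\frac{\sigma A_{ij}}{\sigma+\tau}=(1-\varepsilon)\sqrt{2(1+r^2)}\sqrt{\log(p^2)/T}.$$
It therefore suffices to show that the mixture approaches the null in total variation.

For fixed $(i,j)$, Proposition 2 applies with $\lambda^2\le C\beta^2\le C\ell$, by (A2). Together with (A3), it lets us replace the coordinates in $H$ by independent null coordinates. The cost is $O(\sqrt{T\log p/q})=o(1)$.

Assign level $l$ to $h_l$, level $k_0$ to $x_j$, and level $k_0+1$ to $x_i$. Variables with different values of time minus level are independent. Hence the pairs $(y_{i,t+1},y_{j,t})/\sqrt2$ are i.i.d. $N(0,I+K)$, and direct calculation gives
$$K=w\begin{pmatrix}r&1\\1&r\end{pmatrix}+O(\ell^2).$$
Reveal one extra observation for each candidate coordinate, so that there are $T+1$ complete pairs. Let $L_{ij}$ be their likelihood ratio to the null. Let $L_i$ and $L_j$ be the marginal likelihood ratios of the two series.

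Under this alternative, $\log L_{ij}$ has mean $\{2(1-\varepsilon)^2+o(1)\}\log p$. Both $\log L_i$ and $\log L_j$ have mean at most $\{1/2+o(1)\}\log p$. All three variances are $O(\log p)$. Restricting $L_{ij}$ to the event
$$\{L_{ij}\le p^{2-\varepsilon},\ \ L_i\le p^{2/3},\ \ L_j\le p^{2/3}\}$$
therefore loses mass $o(1)$.

Consider the null expectation of a product of two truncated ratios. It is at most $1$ for disjoint pairs, and at most $p^{2-\varepsilon}$ for equal pairs. For pairs sharing one index it is at most $p^{2/3}$, by conditioning on the shared series. The truncated mixture thus has second moment at most $1+Cp^{-1/3}+Cp^{-\varepsilon}$, and (A6) proves (c).

For the lower bound in (a), omit the chain and set $r=\beta=0$. The transition matrix then has one nonzero entry, no rotation is needed, and the same truncation argument applies for every $s\ge1$. ∎
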